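# Fast Global Convergence of Gradient Descent for SRBB-Based Unitary Synthesis with $O(n^3)$ Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational unitary synthesis depends on a classical optimizer whose success is usually observed rather than proved. Here, a global convergence rate is proved for the quantum neural network built on the Standard Recursive Block Basis (SRBB). The network has $O(n^3)$ layers, so its size is within a factor $O(n^3)$ of the minimum for a universal $n$-qubit circuit. Its redundant $z$-rotations are frozen, the other angles start from zero, and the global phase starts from a uniformly random value. For every target, with probability at least $1-2^{-n}$, gradient descent on the squared Frobenius distance, with exact gradients and a fixed step size, reaches operator-norm error $\epsilon$ in $O(n+\log(1/\epsilon))$ iterations and converges to an exact synthesis. The proof has two ingredients. The binary ordering of the SRBB blocks controls the Jacobian of the network in the operator norm. A winding number in the unitary group then shows that all saddle points are left behind within $O(n)$ iterations, without any injected noise.

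## 1 Introduction

A Quantum Neural Network (QNN) for unitary synthesis is a fixed circuit whose rotation angles are tuned until it reproduces a target operator [3, 4]. A universal circuit on $n$ qubits needs $4^n$ real parameters, counting the global phase, and algebraic decompositions attain this order [5]. For a variational method, it also matters whether the optimizer finds the right angles, and how many iterations it takes.

Sarkar and Adhikari [2] introduced the SRBB as a scalable parameterization of the unitary group. Belli, Mordacci and Amoretti [1] turned it into a CNOT-reduced QNN and trained a single layer on up to six qubits. Training is the bottleneck in their experiments. With Adam, the Frobenius error on random targets grows from $10^{-3}$ at $n=2$ to $1.3$ at $n=6$, while Nelder–Mead runs for weeks at $n=4$. They indicate local minima as a possible cause and ask for learning procedures informed by the geometry and topology of the unitary group.

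The available theory gives no rate for this problem. Numerical studies find that gradient descent succeeds on generic targets once there are about $4^n$ parameters [6, 7], and overparameterization has been related to the rank of the Fisher matrix [8]. The guarantees of [4] concern stationary points. For the variational eigensolver, You, Chakrabarti and Wu [9] prove convergence of gradient flow on circuits with frozen random unitaries and a number of parameters polynomial in $2^n$. Wiedmann et al. [10] prove that gradient descent almost surely either diverges or reaches a ground state, without a rate, provided that the Jacobian has full rank everywhere. They also show that standard ansätze violate this hypothesis. Gradient flow on the group itself is well understood [11], but following it on a device appends new gates at every iteration [12]. In general, avoiding saddle points almost surely does not prevent gradient descent from spending exponential time near them [13].

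The contributions of this paper are listed below.

1. A *global convergence theorem* is proved for networks whose layers satisfy an operator-norm regularity condition (Theorem 1). It covers every target. It assumes exact gradients, a phase-sensitive squared loss, small initial angles and a random initial phase.

2. The SRBB circuit of [1], with its redundant $z$-rotations frozen, is shown to be *regular with constant $O(n)$*. Consequently, $O(n^3)$ layers and $O(n+\log(1/\epsilon))$ iterations suffice with probability $1-2^{-n}$.

3. The same bounds are obtained for *training on $O(n^22^n)$ random input–output pairs*, and for the lexicographically ordered product of all Pauli rotations.

No earlier result appears to give a number of iterations polynomial in $n$ for every target on a fixed circuit. The theorem does not cover a single layer or the phase-insensitive fidelity loss.

Several ideas have precedents. Near-identity layers were used for deep linear networks by Hardt and Ma [14] and by Bartlett, Helmbold and Long [15], who also showed that negative eigenvalues of the target obstruct convergence. Identity initialization of quantum circuits appears in [16]. The dyadic splitting in Section 3 is the one used for the triangular projection [17]. Averaging over a parameter that moves eigenvalues monotonically, as in Section 4.4, is the idea behind Wegner's estimate [18].

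Section 2 describes the network and its training, and Section 3 proves that its layers are regular. Section 4 states and proves the convergence theorem. Section 5 gives the resource counts, and Section 6 concludes. Appendix A identifies the network with the circuit of [1].

## 2 The SRBB network: algebraic structure and training

Let $\mathbb H$ be the space of Hermitian $N\times N$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)/N$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$, and $\operatorname{Im}M=(M-M^\dagger)/2i$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Blocks and their ordering

Let $N=2^n$ with $n\ge2$. For $x\in\mathbb F_2^n$, let $A_{[x]}$ retain the entries of $A$ whose row and column labels have XOR equal to $x$. If $Z^s=\bigotimes_jZ^{s_j}$, then

$$
\sum_x(-1)^{s\cdot x}A_{[x]}=Z^sAZ^s. \tag{1}
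$$

Write $x=(j,b)$, where $j$ is the integer encoded by the first $n-1$ bits and $b$ is the last bit. The factors $Z$, $\Psi$ and $\Phi$ of an SRBB layer visit the blocks in the order

$$
\underbrace{0}_{Z}\ \prec\ \underbrace{(0,1)\prec\dots\prec(\tfrac N2-1,1)}_{\Psi}\ \prec\ \underbrace{(1,0)\prec\dots\prec(\tfrac N2-1,0)}_{\Phi}. \tag{2}
$$

With the product taken in this order, define

$$
S(A)=\prod_x e^{iA_{[x]}},\qquad
\mathcal S(A)=S\Big(\frac{A+A^T}{2}\Big)\,S\Big(\frac{A-A^T}{2}\Big). \tag{3}
$$

Appendix A shows that $\mathcal S$ consists of two layers of the circuit of [1], with some $z$-rotations frozen. Up to signs and a common factor, its trained angles are the coefficients in the Pauli expansion $A=\sum_P\theta_PP$. The identity coefficient is a global phase and costs no gate. Since the Pauli strings are orthonormal, gradient descent on the $\theta_P$ is gradient descent on $A\in\mathbb H$.

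### 2.2 Loss function and training algorithm

The network is $U=\mathcal S(A_1)\cdots\mathcal S(A_L)$. Given a target $V\in U(N)$, a phase $\alpha$ and unit vectors $\psi_1,\dots,\psi_m$, put

$$
W=e^{i\alpha}V^\dagger U,\qquad \Sigma=\frac Nm\sum_j\psi_j\psi_j^\dagger .
$$

The loss is

$$
F=\frac1{2m}\sum_j\big\|(e^{i\alpha}U-V)\psi_j\big\|^2=1-\frac1N\operatorname{Re}\operatorname{tr}(\Sigma W). \tag{4}
$$

If the $\psi_j$ form an orthonormal basis, then $\Sigma=I$ and $F=\|e^{i\alpha}U-V\|_F^2/2N$.

> **Algorithm 1 [TRAINING]**
>
> **Input:** target $V$; training states; step parameter $\eta$; initial matrices with $\|A_l\|\le1/L$, for instance $A_l=0$.
>
> 1. Draw $\alpha$ uniformly from $[0,2\pi)$, independently of the input.
> 2. For $k=0,1,2,\dots$, update all layers simultaneously by $A_l\leftarrow A_l-\frac\eta L\nabla_{A_l}F$.
>
> **Output:** the circuits $e^{i\alpha}U_k$, where $U_k$ is the network after $k$ updates.

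### Remark 1

Drawing $\alpha$ amounts to initializing one global phase at random. It cannot simply be omitted. If $\alpha=0$, $A_l=0$ and $\Sigma=I$, the gradient vanishes for every Hermitian target, including CNOT and Toffoli gates.

## 3 Regularity of a layer in the operator norm

For a linear map $\Lambda:\mathbb H\to\mathbb H$ with adjoint $\Lambda^*$, set

$$
|||\Lambda|||=\max_{\|B\|\le1}\max\{\|\Lambda B\|,\|\Lambda^*B\|\}.
$$

This norm is submultiplicative. By duality, it is the larger of the norms induced on $\Lambda$ by $\|\cdot\|$ and by $\|\cdot\|_1$.

**Definition 1.** Let $\mathcal S:\mathbb H\to U(N)$ be smooth with $\mathcal S(0)=I$, and define its Jacobian by

$$
J_A(B)=-i\,\mathcal S(A)^\dagger D\mathcal S(A)[B].
$$

For $\kappa\ge1$, the layer $\mathcal S$ is *$\kappa$-regular* if $J_0=\mathrm{id}$ and

$$
|||J_A-J_{A'}|||\le\kappa\|A-A'\|\qquad\text{whenever }\|A\|,\|A'\|\le1/\kappa .
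$$

In particular, $|||J_A|||\le2$ on this ball.

A *word* of degree $k$ is a product of $k$ factors, each of the form $QAQ^\dagger$ or $QA^TQ^\dagger$ with its own fixed unitary $Q$. The *weight* of a linear combination of words is the sum of the moduli of its coefficients.

**Proposition 1.** *Suppose that $\mathcal S(A)=I+iA+\sum_{k\ge2}\mathcal S_k(A)$, where $\mathcal S_k$ is a combination of words of degree $k$ with weight at most $b^{k-1}$, and $b\ge1$. Then $\mathcal S$ is $100b$-regular.*

*Proof.* Let $\|\cdot\|_\bullet$ be the operator norm or the trace norm, and let $\|A\|\le1/(2b)$. Conjugation and transposition preserve singular values. Differentiating each word twice therefore gives

$$
\|D^2\mathcal S(A)[B,B']\|_\bullet\le b\sum_{k\ge2}k(k-1)2^{2-k}\,\|B\|_\bullet\|B'\|=16b\,\|B\|_\bullet\|B'\|.
$$

Integrating from $0$ gives $\|D\mathcal S(A)[B]\|_\bullet\le9\|B\|_\bullet$. By the product rule, the derivative of $J_A(B)$ in the direction $B'$ has norm at most $(81+16b)\|B\|_\bullet\|B'\|$. Finally, $81+16b\le100b$ and $J_0=\mathrm{id}$. ∎

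Although (3) contains exponentially many blocks, their ordering makes $b$ linear in $n$.

**Proposition 2.** *The SRBB layer (3) is $Cn$-regular. So is the product $\prod_Pe^{i\langle P,A\rangle P}$ over all Pauli strings in lexicographic order. The layer $e^{iA}$ is $100$-regular in every dimension.*

*Proof.* For a function on a binary vector space, call the sum of the moduli of its Walsh–Fourier coefficients its *Fourier norm*. This norm is submultiplicative, and it equals $1$ for the indicator of an affine subspace.

Let $r(j,b)=j+(1-b)N/2$. The bits of $r(x)$ are affine functions of $x$. Splitting according to the first bit that differs writes $\mathbf 1[r(x)<r(y)]$ as a sum of $n$ indicators of affine subspaces. By (2),

$$
\mathbf 1[x\prec y]=\mathbf 1[x=0]\,\mathbf 1[y\ne0]+\mathbf 1[x\ne0]\,\mathbf 1[y\ne0]\,\mathbf 1[r(x)<r(y)],
$$

so $\mathbf 1[x\prec y]$ has Fourier norm at most $2+4n$.

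Expand the exponentials in $S(A)$. The part of degree $k$ is

$$
i^k\sum_{x_1,\dots,x_k}w(x_1,\dots,x_k)\,A_{[x_1]}\cdots A_{[x_k]}.
$$

Here $w$ is a sum over the ways of imposing either $x_j=x_{j+1}$ or $x_j\prec x_{j+1}$ at each $j<k$. Each summand is the product of the corresponding indicators, divided by a product of factorials. Hence $w$ has Fourier norm at most $(3+4n)^{k-1}\le(7n)^{k-1}$. By (1), each character in the Fourier expansion of $w$ contributes a single word $(Z^{s_1}AZ^{s_1})\cdots(Z^{s_k}AZ^{s_k})$.

Substituting $(A\pm A^T)/2$ for $A$ does not increase the weight. On multiplying the two series in (3), the linear term is $iA$, and the part of degree $k\ge2$ has weight at most

$$
(k+1)(7n)^{k-1}\le(21n)^{k-1}.
$$

Proposition 1 applies with $b=21n$.

For the Pauli product, label $I,X,Y,Z$ by $00,01,10,11$. The lexicographic comparison on $\mathbb F_2^{2n}$ has Fourier norm at most $2n$, and every character is realized by a Pauli conjugation. The same expansion gives $b=2n+1$. For $e^{iA}$, take $b=1$. ∎

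## 4 Global convergence of gradient descent

**Theorem 1.** *There are absolute constants $\eta_0,C_0>0$ with the following property. Let $\mathcal S$ be a $\kappa$-regular layer in dimension $N\ge2$, let $0<\beta<1$, and put $T=\log(2N/\beta)$. Assume that*

$$
0<\eta\le\eta_0,\qquad L\ge C_0\kappa T^2,\qquad \|\Sigma-I\|\le\frac1{C_0T}. \tag{5}
$$

*Then, for every $V\in U(N)$, the following holds for Algorithm 1 with probability at least $1-\beta$ over $\alpha$. For all $0<\epsilon<1$,*

$$
\|e^{i\alpha}U_k-V\|\le\epsilon\qquad\text{whenever}\qquad k\ge\frac{C_0}{\eta}\Big(T+\log\frac1\epsilon\Big).
$$

*Moreover, the parameters converge to a point at which $e^{i\alpha}U=V$.*

The proof compares an iteration with the map $W\mapsto g(W)$, where

$$
g(z)=z\exp\!\Big(-\frac\eta2(z-z^{-1})\Big),\qquad g(e^{i\phi})=e^{i(\phi-\eta\sin\phi)}. \tag{6}
$$

This map attracts eigenvalues to $1$ and repels them from $-1$ at the rate

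$$
\lambda=g'(-1)=1+\eta .
$$

For the Frobenius loss, eigenvalues at $-1$ give the non-optimal critical points on the group.

A direct comparison of the two trajectories does not work. For a typical target, some eigenvalue starts at distance of order $1/N$ from $-1$, whereas the error bound for one step is only inversely polynomial in $\log N$. The argument below instead follows the entire loop of trajectories obtained by varying $\alpha$.

### 4.1 One step of the training algorithm

Let $G_l=\mathcal S(A_{l+1})\cdots\mathcal S(A_L)$, with $G_0=U$ and $G_L=I$. All iterates are smooth $2\pi$-periodic functions of $\alpha$. A dot denotes $\partial/\partial\alpha$, and a superscript $+$ denotes the value after one update. Define

$$
y=\|\dot W\|,\qquad p=\max_{l\ge1}\|\dot G_l\|,\qquad u=L\max_l\|\dot A_l\|,
$$

and put $\sigma=y+p+u$ and $\nu=\min\{1,\|W-I\|\}$.

**Proposition 3.** *There is an absolute constant $C_1\ge10$ with the following property. Suppose that $\eta\le1$, that $\|A_l\|\le a$ for all $l$, where $a\ge1/L$, and that*

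$$
\delta:=C_1\big(\kappa a+\|\Sigma-I\|\big)\le1. \tag{7}
$$

*Then $W^+=g(W)+E$, and*

$$
\|A_l^+-A_l\|\le\frac{4\eta\nu}{L},\qquad \|E\|\le\eta\delta\nu,\qquad \|\dot E\|\le\eta\delta\sigma, \tag{8}
$$

$$
p^+\le p+\eta(y+\delta\sigma),\qquad u^+\le u+\eta(\delta u+4y+8p). \tag{9}
$$

*Proof.* Put $\delta_0=\kappa a+\|\Sigma-I\|\le1/10$, $\xi=\operatorname{Im}W$ and $\zeta=\operatorname{Im}(\Sigma W)$. Then $\|\xi\|\le\nu$, $\|\dot\xi\|\le y$, and

$$
\zeta-\xi=\operatorname{Im}[(\Sigma-I)W]=\operatorname{Im}[(\Sigma-I)(W-I)].
$$

It follows that $\|\zeta-\xi\|\le\delta_0\nu$ and $\|\dot\zeta-\dot\xi\|\le\delta_0y$.

*The gradient.* Since $dW=iW\sum_lG_l^\dagger J_{A_l}(dA_l)G_l$, equation (4) gives

$$
\nabla_{A_l}F=J_{A_l}^*B_l,\qquad B_l=G_l\zeta G_l^\dagger ,
$$

where $\|B_l\|\le2\nu$ and $\|\dot B_l\|\le2y+4p$. This proves the first bound in (8).

For $0\le s\le\eta/L$, let $A_{l,s}=A_l-sJ_{A_l}^*B_l$. Then $\|A_{l,s}\|\le5a<1/\kappa$, and regularity yields

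$$
L\|\dot A_{l,s}\|\le u+\eta\Big(\frac{2\kappa}{L}u+4y+8p\Big). \tag{10}
$$

This proves the bound on $u^+$. It also shows that $\|\dot A_{l,s}\|\le Ca\sigma$. Consequently, the map $\Gamma_{l,s}=J_{A_{l,s}}J_{A_l}^*-\mathrm{id}$ satisfies

$$
|||\Gamma_{l,s}|||\le C\delta_0,\qquad |||\dot\Gamma_{l,s}|||\le C\delta_0\sigma .
$$

*The update as an evolution.* Define $Q_l(s)=G_l^\dagger\mathcal S(A_l)^\dagger\mathcal S(A_{l,s})G_l$. The definition of the Jacobian gives

$$
\partial_sQ_l=-iQ_l(\xi+\Delta_{l,s}),\qquad
\Delta_{l,s}=\zeta-\xi+G_l^\dagger\,\Gamma_{l,s}(B_l)\,G_l .
$$

By the preceding bounds and the product rule,

$$
\|\Delta_{l,s}\|\le C\delta_0\nu,\qquad \|\dot\Delta_{l,s}\|\le C\delta_0\sigma. \tag{11}
$$

Since $\mathcal S(A_l^+)=G_{l-1}Q_l(\eta/L)G_l^\dagger$, the updated products telescope:

$$
G_l^+=G_l\,Q_{l+1}(\eta/L)\cdots Q_L(\eta/L). \tag{12}
$$

Concatenating the $L$ intervals gives $W^+=WQ(\eta)$, where $Q(0)=I$ and $\partial_tQ=-iQ(\xi+\Delta(t))$ on $[0,\eta]$, with $\Delta(t)$ obeying (11).

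By Duhamel's formula, the propagator of this equation over any subinterval has $\alpha$-derivative of norm at most $\eta(y+C\delta_0\sigma)$. Together with (12), this proves the bound on $p^+$. As $g(W)=We^{-i\eta\xi}$, the same formula gives

$$
E=-iW\int_0^\eta Q(t)\,\Delta(t)\,e^{-i(\eta-t)\xi}\,dt .
$$

Thus $\|E\|\le C\eta\delta_0\nu$. The three unitary factors have $\alpha$-derivatives of norm at most $C\sigma$, so (11) also gives $\|\dot E\|\le C\eta\delta_0\sigma$. It remains to take $C_1$ larger than the constants above, none of which depends on $C_1$. ∎

### 4.2 The ideal step

The derivative of $g$ has to be bounded by exactly $\lambda$, because any additional factor would accumulate over the iterations. A bound on the scalar derivative $g'$ does not imply such an operator-norm bound.

**Proposition 4.** *There is an absolute constant $0<\eta_0\le1/8$ such that the following holds for $0<\eta\le\eta_0$, every unitary $W$ and every matrix $Y$.*

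*(i) $\|Dg(W)[Y]\|\le\lambda\|Y\|$.*

*(ii) Let $\|v\|\le1$ and $\gamma=\|(g(W)+I)v\|$. There is a vector $\tilde v$, independent of $Y$, such that*

$$
\|\tilde v\|\le1,\qquad \|(W+I)\tilde v\|=\frac\gamma\lambda,\qquad \|\tilde v-v\|\le C\eta\gamma,
$$

$$
\big|v^\dagger Dg(W)[Y]\,v-\lambda\,\tilde v^\dagger Y\tilde v\big|\le C\eta\gamma\|Y\| .
$$

*Proof.* Let $g[z,w]=(g(z)-g(w))/(z-w)$ and $f(z)=g[z,-1]=(g(z)+1)/(z+1)$, so that $f(-1)=\lambda$. The difference $g[z,w]-f(z)f(w)/\lambda$ vanishes when $z=-1$ and when $w=-1$. Therefore

$$
g[z,w]=\frac{f(z)f(w)}\lambda+(z+1)(w+1)\,\omega(z,w), \tag{13}
$$

with $\omega$ jointly holomorphic for $z,w\ne0$ and $|\eta|<1$.

To first order in $\eta$, both $g[z,w]$ and $f(z)f(w)/\lambda$ equal $1-\eta(z+w)/2$. Hence $\omega$ is divisible by $\eta^2$. Cauchy's estimates on $\frac12\le|z|,|w|\le2$ show that its Laurent coefficients satisfy $\sum_{j,k}|\omega_{jk}|\le C\eta^2$ for $\eta\le1/2$. Likewise, $f(z)-\lambda$ is divisible by $\eta(z+1)$, so

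$$
|f(z)-\lambda|\le C\eta|z+1|\qquad(|z|=1). \tag{14}
$$

For $z=-e^{\pm i\phi}$ with $0<\phi\le\pi$,

$$
|f(z)|=\frac{\sin\big((\phi+\eta\sin\phi)/2\big)}{\sin(\phi/2)}.
$$

Both arguments lie in $[0,\pi/2]$, where the sine is increasing and concave. Thus

$$
1\le|f(z)|\le1+\eta\cos^2\frac\phi2=\lambda-\frac\eta4|z+1|^2. \tag{15}
$$

Termwise differentiation of the Laurent series of $g$ gives the usual divided-difference formula [20]. By (13), it reads

$$
Dg(W)[Y]=\frac1\lambda f(W)Yf(W)+\sum_{j,k}\omega_{jk}\,W^j(W+I)\,Y\,(W+I)W^k. \tag{16}
$$

All functions of $W$ are normal. For unit vectors $v,v'$, the Cauchy–Schwarz inequality therefore gives

$$
\begin{aligned}
\big|v'^\dagger Dg(W)[Y]v\big|
&\le\|Y\|\Big(\tfrac1\lambda\|f(W)v'\|\,\|f(W)v\|+C\eta^2\|(W+I)v'\|\,\|(W+I)v\|\Big)\\
&\le\|Y\|\max_{|z|=1}\Big(\tfrac1\lambda|f(z)|^2+C\eta^2|z+1|^2\Big).
\end{aligned}
$$

By (15), the maximum is at most $\lambda$ once $C\eta\le1/4$. This proves (i).

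For (ii), take $\tilde v=f(W)v/\lambda$. Then $\|\tilde v\|\le1$ and $(W+I)\tilde v=(g(W)+I)v/\lambda$. The lower bound in (15) gives $\|(W+I)v\|\le\gamma$. By (14), both $f(W)v$ and $f(W)^\dagger v$ are within $C\eta\gamma$ of $\lambda v$. This bounds $\tilde v-v$, and shows that the first term of (16) contributes $\lambda\tilde v^\dagger Y\tilde v$ up to an error $C\eta\gamma\|Y\|$. The second term contributes at most $C\eta^2\gamma^2\|Y\|$, and $\gamma\le2$. ∎

### 4.3 Dependence on the initial phase

The subscript $k$ now denotes the iteration. The Hermitian matrix

$$
\Omega_k=-iW_k^\dagger\dot W_k
$$

is the angular velocity of the loop $\alpha\mapsto W_k(\alpha)$. The next proposition shows that every eigenvalue that is still near $-1$ moves counterclockwise with $\alpha$, at an exponentially large speed.

**Proposition 5.** *There is an absolute constant $0<\rho\le1/38$ with the following property. Let $\eta\le\eta_0$, $K\eta\ge1$ and $a\ge1/L$. Suppose that $\|A_l\|\le a$ during the first $K$ iterations, and that $\delta$ in (7) satisfies $K\eta\delta\le\rho$. If $v$ is a unit vector with $W_Kv=zv$ and $|z+1|\le\rho$, then*

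$$
v^\dagger\Omega_Kv\ge\tfrac12\lambda^K .
$$

*Proof.* Initially $\dot W_0=iW_0$, so $y_0=1$ and $p_0=u_0=0$. For $k\le K$, induction gives

$$
y_k\le(1+38k\eta\delta)\lambda^k\le2\lambda^k,\qquad p_k\le3\lambda^k,\qquad u_k\le33\lambda^k. \tag{17}
$$

Indeed, these bounds imply $\sigma_k\le38\lambda^k$, and $38\delta\le1$ by hypothesis. Proposition 4(i), (8) and (9) then yield

$$
\begin{aligned}
y_{k+1}&\le\lambda y_k+38\eta\delta\lambda^k,\\
p_{k+1}&\le\big(3+\eta(2+1)\big)\lambda^k=3\lambda^{k+1},\\
u_{k+1}&\le\big(33+\eta(1+8+24)\big)\lambda^k=33\lambda^{k+1}.
\end{aligned}
$$

The eigenvector is now traced backwards. Set $v_K=v$. For $k<K$, apply Proposition 4(ii) to $W_k$ and $v_{k+1}$, and call the resulting vector and number $v_k$ and $\gamma_k$. With $r_k=\|(W_k+I)v_k\|$, equation (8) gives

$$
(1+\eta)r_k=\gamma_k\le r_{k+1}+\eta\delta .
$$

Since $r_K\le\rho$, summing over $k<K$ yields

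$$
r_0+\eta\sum_{k<K}r_k\le2\rho,\qquad\text{hence}\qquad \eta\sum_{k<K}\gamma_k\le4\rho. \tag{18}
$$

In particular, $\|v_0-v\|\le C\rho$.

Let $q_k=\lambda^{-k}v_k^\dagger\dot W_kv_k$. From $\dot W_{k+1}=Dg(W_k)[\dot W_k]+\dot E_k$, Proposition 4(ii) and (17),

$$
|q_{k+1}-q_k|\le C\eta(\gamma_k+\delta).
$$

Thus $|q_K-q_0|\le C\rho$ by (18). Also $q_0=i\,v_0^\dagger W_0v_0$, so

$$
|q_0+i|\le r_0+\big|1-\|v_0\|^2\big|\le C\rho .
$$

Finally, $v^\dagger\Omega_Kv=-i\bar z\lambda^Kq_K$, and therefore

$$
\big|\lambda^{-K}v^\dagger\Omega_Kv-1\big|=|q_K-iz|\le|q_K+i|+|z+1|\le C\rho .
$$

The last constant does not depend on $\rho$, so $\rho$ can be chosen with $C\rho\le1/2$. ∎

### 4.4 Counting slow trajectories with the winding number

Training cannot change the homotopy class of the loop $W_k(\alpha)$. Its eigenvalues therefore make a net total of $N$ passages through $-1$. By Proposition 5, all passages have the same direction and are fast, so they occupy a small set of phases.

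**Proposition 6.** *Suppose that the hypotheses on $\eta$, $K$ and $a$ in Proposition 5 hold for every $\alpha$. The probability that $W_K$ has an eigenvalue $z$ with $|z+1|\le\rho/2$ is at most $2N\lambda^{-K}$.*

*Proof.* Every continuous function $\chi$ on the unit circle satisfies

$$
\int_0^{2\pi}\operatorname{tr}\big(\chi(W_K)\,\Omega_K\big)\,d\alpha=N\int_0^{2\pi}\chi(e^{i\phi})\,d\phi. \tag{19}
$$

By uniform approximation, it suffices to check $\chi(z)=z^j$. For $j\ne0$, the integrand on the left is $-(i/j)\,\partial_\alpha\operatorname{tr}W_K^j$, and both sides vanish. For $j=0$, the left side is $2\pi$ times the winding number of

$$
\det W_K=e^{iN\alpha}\,\det V^\dagger\,\det U_K(\alpha).
$$

The loop $U_K(\alpha)$ is the image of a loop in the vector space $\mathbb H^L$, so it is contractible. The winding number is thus $N$, which proves (19).

Choose $0\le\chi\le1$, equal to $1$ for $|z+1|\le\rho/2$ and to $0$ for $|z+1|\ge\rho$. Evaluate the trace in an eigenbasis of $W_K$. By Proposition 5, the integrand in (19) is nonnegative, and it is at least $\lambda^K/2$ on the event in question. The right side is at most $2\pi N$. ∎

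### 4.5 Proof of Theorem 1

Set

$$
\mu=\frac{\sin(\rho/2)}{2\pi},\qquad K=\Big\lceil\frac{T}{\log\lambda}\Big\rceil,\qquad a=\frac{1+4K\eta+4\pi/\mu}{L}.
$$

Then $1\le T\le K\eta\le3T$ and $a\le CT/L$. By (5) and (7), a sufficiently large $C_0$ ensures that

$$
\delta\le K\eta\delta\le\mu/2\le\rho .
$$

*The first $K$ iterations.* Induction with (8) gives $\|A_l\|\le(1+4k\eta)/L\le a$ for every $\alpha$ and every $k\le K$. Let $d_k\in[0,\pi]$ be the largest arc distance from $1$ to an eigenvalue of $W_k$. By Proposition 6,

$$
d_K\le\pi-\rho/2
$$

except with probability $2N\lambda^{-K}\le\beta$. Fix a phase for which this inequality holds.

*The later iterations.* Suppose that $d_k\le\pi-\rho/2$ and that $\|A_l\|\le a$ at iteration $k$. By (6), the eigenvalues of $g(W_k)$ are within arc distance $d_k-\eta\sin d_k$ of $1$. Since $g(W_k)$ is normal, every eigenvalue of $W_{k+1}$ is within $\|E_k\|\le\eta\delta d_k$ of one of them. An arc is at most $\pi/2$ times its chord, and $\sin d_k\ge2\mu d_k$ in the given range. Hence

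$$
d_{k+1}\le d_k-\eta\sin d_k+2\eta\delta d_k\le(1-\mu\eta)\,d_k .
$$

By (8), the total displacement of each $A_l$ from iteration $K$ onwards is then at most

$$
\frac{4\eta}{L}\sum_{j\ge0}\pi(1-\mu\eta)^j=\frac{4\pi}{\mu L}.
$$

The bound $\|A_l\|\le a$ therefore persists, which closes the induction. For all $k\ge K$,

$$
\|e^{i\alpha}U_k-V\|=\|W_k-I\|\le d_k\le\pi e^{-\mu\eta(k-K)} .
$$

This is the stated rate. The parameter increments are summable, so the parameters converge, and their limit has $W=I$. ∎

## 5 Resource counts

**Corollary 1.** *Take $L=\lceil Cn^3\rceil$ for a sufficiently large absolute constant $C$, and $\eta=\eta_0$. Train $2L$ SRBB layers, with the angles frozen as in Appendix A, by Algorithm 1.*

*(i) With the Frobenius loss, every target $V\in U(2^n)$ is synthesized to operator-norm error $\epsilon$ in $O(n+\log(1/\epsilon))$ iterations, with probability at least $1-2^{-n}$.*

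*(ii) The same holds for the loss (4) on $m\ge Cn^22^n$ independent, uniformly random real unit vectors, with probability at least $1-2^{-n}-2e^{-2^n}$.*

*Both statements also hold for $L$ lexicographic Pauli layers.*

*Proof.* Apply Proposition 2 and Theorem 1 with $\beta=2^{-n}$, so that $T=O(n)$. For (ii), the standard covariance bound for isotropic sub-Gaussian vectors [21, Theorem 4.6.1] gives $\|\Sigma-I\|\le C\sqrt{N/m}$ for $m\ge N$, with probability at least $1-2e^{-N}$. ∎

Each layer of [1] has $O(4^n)$ gates. Table 1 compares the resulting counts with the elementary lower bounds, which follow from dimension counting and from the need for the training states to span $\mathbb C^N$.

| Resource | Corollary 1 | Lower bound |
|---|---|---|
| Trained parameters | $O(n^34^n)$ | $4^n$ |
| CNOT gates | $O(n^34^n)$ | $\Omega(4^n)$ |
| Training states | $2^n$ basis states, or $O(n^22^n)$ random states | $2^n$ |

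*Table 1: Resources for synthesizing an arbitrary $n$-qubit unitary.*

Every block $e^{iA_{[x]}}$ has at most two nonzero entries per row. A gradient can thus be computed classically in $O(LN^3)$ arithmetic operations, by conjugating $\zeta$ through the $2LN$ blocks and applying a Walsh transform at each. The whole training costs $O\big(n^38^n(n+\log(1/\epsilon))\big)$ operations. This is within logarithmic factors of the cubic cost of a standard dense factorization.

For the exponential layers of [19], with a global phase included, Theorem 1 requires only $O(n^2)$ layers. That ansatz has singular points at every depth [10]. The theorem shows that they do not obstruct training from this initialization.

### Remark 2

In the unnormalized Frobenius error used in [1], the iteration count is sharp for Algorithm 1. The spectral radius of $J_A^*J_A$ is at most $4$, so $J_A$ and $J_A^*$ expand Frobenius norms by at most $2$. For $\Sigma=I$, this gives $\|W^+-W\|_F\le4\eta\|W-I\|_F$ along the trajectories of Theorem 1. If $V$ is traceless and the angles start from zero, then

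$$
\|W_k-I\|_F\ge\sqrt{2N}\,(1-4\eta)^k .
$$

Reaching Frobenius error $\epsilon$ therefore takes $\Omega\big((n+\log(1/\epsilon))/\eta\big)$ iterations.

## 6 Conclusions

With $O(n^3)$ layers, frozen redundant angles and a random initial phase, gradient descent trains the SRBB network to any given target in $O(n+\log(1/\epsilon))$ iterations with high probability. The binary ordering of the blocks, used in [1] to cancel CNOT gates, also keeps the Jacobian of each layer close to the identity. The fundamental group of $U(N)$ then bounds the set of initial phases that can remain near a saddle point.

The constants have not been optimized, and gradients are assumed to be exact. Each iteration still has a cost exponential in $n$, since it updates more than $4^n$ angles. Three questions remain open: whether a constant number of layers admits the same rate, how many measurement shots are needed on hardware, and whether a similar theorem holds for the fidelity loss. In the last case the initial global phase has no effect, so a different source of randomness is required.

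## A Circuit realization of the layers

For each $x\ne0$, a layer of [1] contains a $ZYZ$ core. This is a product of uniformly controlled $R_z$, $R_y$ and $R_z$ rotations on the last qubit. The core lies between two copies of a CNOT circuit $C_x$, which permutes the basis labels by a linear involution:

- For $x=(0,1)$, the first sub-factor of $\Psi$, $C_x$ is the identity.
- For $x=(j,1)$, $C_x=\prod T_j^e$ adds the last bit to the bits selected by $j$.
- For $x=(j,0)$, $C_x=\prod T_j^o$ is the preceding circuit conjugated by a CNOT from one selected bit to the last bit.

In each case, the involution maps $(0,1)$ to $x$. For some real diagonal matrix $D$, it follows that

$$
C_xA_{[x]}C_x=
\begin{cases}
D\otimes X&\text{if }A^T=A,\\
D\otimes Y&\text{if }A^T=-A.
\end{cases}
$$

The Gray-code circuit for a uniformly controlled $R_y$ implements $e^{iD\otimes Y}$ with one rotation for each Walsh coefficient of $D$ [5]. Moreover, $X=RYR^\dagger$ with $R=e^{i\pi Z/4}$. The two factors of (3) are therefore obtained as follows.

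- **Symmetric factor.** The two uniformly controlled $R_z$ rotations of every core are frozen to $R$ and $R^\dagger$. The $R_y$ angles, the $Z$-factor and a global phase are trained.
- **Antisymmetric factor.** All $z$-angles, including those of the $Z$-factor, are frozen to zero. The $R_y$ angles are trained.

In both factors, the additional diagonal scalings around the cores of $\Phi$ are frozen to the identity.

Since $C_x$ and $R$ are Clifford gates, each trained gate contributes a rotation about a single Pauli string, and every string occurs exactly once in the pair of layers. The corresponding gate angle is $\pm2\theta_P$. Algorithm 1 is thus gradient descent on the gate angles with step size $4\eta/L$. The CNOT cancellations of [1] do not change the implemented unitary and can all be retained.
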